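\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Polynomial-Time Memorization by Two-Layer Binary Networks\\
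with a Constant Number of Weights per Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many labels a two-layer network with one-bit weights can
be trained to store in polynomial time. The network is the fully
connected binary committee machine, a majority vote of $N$ sign units
with weights in $\{\pm1\}^d$. Counting shows that storing $n$ arbitrary
labels requires $N\ge n/d$. We show that this bound is attained
efficiently, up to a constant factor, at every polynomial sample size.
For $n\le d^k$ uniformly random Boolean inputs, with high probability,
a randomized polynomial-time algorithm fits \emph{every} labelling
exactly with $O_k(\lceil n/d\rceil)$ units, and with a voting margin of
optimal order (Corollary~\ref{cor:memorize}). This follows from our
principal result, which states that a sum of binary units can follow a
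prescribed drift on all inputs with error $O_k(\sqrt{n/d})$, however
many units are added (Theorem~\ref{thm:track}). The proof uses a
spectral lower bound for the sensitivities of a unit under rounding
noise. As an application, minimum-width binary networks of depth two
overfit in a tempered way on uniform inputs. We do not determine the
best constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The storage capacity of a network is the number of labels it can fit
per weight. When each weight is one bit, the capacity is at most one.
For a single binary perceptron, Krauth and M\'ezard \cite{km} predicted
the value $0.833$, and Kim and Roche \cite{kr} gave a polynomial-time
algorithm that stores a constant number of random labels per weight;
see \cite{bs,als} for later algorithms. For committee machines there are
replica calculations \cite{bhs} and heuristics that work well in
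experiments \cite{baldassi}. Rigorous constructions with many hidden
units have used real weights or greater depth. Baum \cite{baum} fits
$n$ points with $\lceil n/d\rceil$ threshold units whose real weights
solve linear systems. Bubeck, Eldan, Lee and Mikulincer \cite{belm}
control the size of the real weights, at the price of polylogarithmic
factors in the width and an approximate fit. Daniely \cite{daniely}
stores $\Omega(Nd/\log^4d)$ random labels with one gradient step, also
with real weights. Harel et al.\ \cite{harel} show that binary networks
with an asymptotically optimal number of weights exist at depth $14$.

This paper asks whether the theorem of Kim and Roche extends to two
layers: can a binary network be trained in polynomial time to store a
constant number of labels per weight, with a constant that does not
decay as the width grows? If biases are allowed, $O(n\log n)$ weights
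are easy to achieve by dedicating each unit to about $d/\log n$
examples. With $O(n)$ weights and no biases, every unit votes on every
example. The interference between units is then as large as the signal,
and yet no example may be lost. We know of no earlier algorithm that is
proved to work in this regime.

\paragraph{Contributions.} We answer the question affirmatively for
uniform Boolean inputs and all polynomial widths.
\begin{enumerate}[label=(\roman*)]
\item A lower bound on the correlation that sequential rounding of one
unit achieves with a residual vector. It holds for all residuals at
once, including those that depend on the data
(Proposition~\ref{prop:spread}).
\item A polynomial-time procedure that returns, for any residual, a
binary unit with correlation of the optimal order $\sqrt{d/n}$ in a norm
that dominates the $\ell_1$ norm (Theorem~\ref{thm:unit}).
\item Exact memorization of every labelling with $O(\lceil n/d\rceil)$
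units. Both the width and the margin are optimal up to constants
(Theorem~\ref{thm:track}, Corollary~\ref{cor:memorize},
Remark~\ref{rem:optimal}).
\item Tempered overfitting at depth two (Corollary~\ref{cor:tempered}).
\end{enumerate}

\subsection{Motivation and Application: Overfitting of Shallow Quantized Networks}

The logarithmic factor matters for generalization. A bound of
$n\log n$ bits on the size of an interpolating network gives no
control of its test error, whereas a bound of $\beta n$ bits with small
$\beta$ does. Harel et al.\ \cite{harel}, following Manoj and Srebro
\cite{ms}, use such a bound to prove that the smallest binary network
interpolating noisy data overfits in a \emph{tempered} way: its error is
neither optimal nor trivial. Their theorem requires depth at least
$16$. Section~\ref{sec:tempered} gives a result of this kind with one
hidden layer.

\section{Preliminaries}
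\label{sec:prelim}

The dimension $d$ is odd, so that no unit has a tie. Logarithms are
natural unless a base is shown, and $\norm{\cdot}$ is the Euclidean norm.

\begin{definition}[Binary committee machine]
A committee of odd width $N$ is a function
\[
 x\mapsto\sgn\Bigl(\sum_{m=1}^N\sgn\ip{w_m}{x}\Bigr),
 \qquad x,w_1,\dots,w_N\in\{\pm1\}^d .
\]
Given inputs $x_1,\dots,x_n$, we write
$H(w)=(\sgn\ip{w}{x_i})_{i\le n}$. Note that $H(-w)=-H(w)$.
\end{definition}

\begin{assumption}[Inputs and constants]
\label{ass:data}
An integer $k\ge2$ is fixed. The inputs are independent and uniform on
$\{\pm1\}^d$, with $n\le d^k$ and $R:=n/d\ge R_0$. Positive constants
$c,C$ depend only on $k$ and may change between occurrences. The integer
$R_0=R_0(k)$ is chosen large after these constants, and then $d$ is
taken sufficiently large.
\end{assumption}

This assumption is in force throughout, except that
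Corollary~\ref{cor:memorize} removes the condition $R\ge R_0$.

\begin{definition}[Regimes and residual norm]
Let $L=8k+2$. The regime is \emph{wide} if $R\ge(\log d)^{2L+8}$ and
\emph{narrow} otherwise. Put
\[
 (t,\omega)=
 \begin{cases}
 \bigl(\lceil n/(\log d)^{2L+8}\rceil,\ \log^3d\bigr)&\text{(wide)},\\
 \bigl(\lfloor d/R^8\rfloor,\ \log^3R\bigr)&\text{(narrow)},
 \end{cases}
\]
and
\[
 \cN=\Bigl\{\nu\in\R^n:\ \sum_i\nu_i^4\le n,\ \norm{\nu}_\infty\le\omega\Bigr\},
 \qquad \norm{r}_*=\max_{\nu\in\cN}\ip{r}{\nu}.
\]
\end{definition}

In both regimes $t\ge nd^{-1/10}$ and
$1\le\omega\le\omega\log(2n/t)\le\sqrt R$. In particular
$\norm r_*\ge\norm r_1$. Let $r^*_1\ge\dots\ge r_n^*$ be the sorted
absolute values of the entries of $r$, and set
\[
 g(m)=\min\Bigl\{m,\frac{\sqrt{md}}{\log(en/m)}\Bigr\},
 \qquad \cG(r)=\max_{t\le m\le n}g(m)\,r_m^* .
\]

\begin{lemma}[Splitting the norm]
\label{lem:split}
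For every $r\in\R^n$, we have
$\norm r_*\le\omega\sum_{i\le t}r_i^*+C\sqrt R\,\cG(r)$.
\end{lemma}

\begin{proof}
Fix $\nu\in\cN$. The $t$ largest entries of $r$ contribute at most the
first term to $\ip r\nu$. By H\"older's inequality, the entries with
rank in $(m,2m]$ contribute at most
\[
 r_m^*\min\{\omega m,\,m^{3/4}n^{1/4}\}
 \le\cG(r)\bigl(\omega+\sqrt R\,(m/n)^{1/4}\log(en/m)\bigr).
\]
Sum over $m=t,2t,4t,\dots$ below $n$, and use $\omega\log(2n/t)\le\sqrt R$.
\end{proof}

Let $\pi_m(s)$ be the probability that $m$ independent uniform signs sum
to $s$. We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Local limit theorem} \cite{ll}. Uniformly over
$s\equiv m\pmod 2$,
$\pi_m(s)=\sqrt{2/(\pi m)}\,e^{-s^2/(2m)}+O(m^{-3/2})$.
\item \emph{Small balls} \cite[Corollary 2.4]{rv}. If $U$ has $q$
orthonormal rows and $\xi$ is a uniform sign vector, then
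$\Prob(\norm{U\xi-z}<\sqrt q/2)\le2e^{-cq}$ for every $z$, with $c$ absolute.
\item \emph{Hypercontractivity} \cite[Chapter 9]{od}. A polynomial $Q$
of degree $L$ in uniform signs satisfies
$\Prob(|Q|>e\,p^{L/2}(\E Q^2)^{1/2})\le e^{-p}$ for $p\ge2$.
\item \emph{Bernstein's inequality.} A real polynomial $Q$ of degree at
most $q$ satisfies $|Q'(0)|\le q\max_{[-1,1]}|Q|$.
\item \emph{Discrepancy rounding} \cite{spencer,lm}. Given
$M\in[-1,1]^{n\times p}$ with $n\ge p$, and $v_0\in[-1,1]^p$, one can
find in randomized polynomial time $v\in\{\pm1\}^p$ with
$\norm{M(v-v_0)}_\infty\le C\sqrt{p\log(2n/p)}$. This is the usual
iteration of the partial colouring lemma of \cite{lm}, started at $v_0$.
\item \emph{Reverse Markov inequality.} If $Y\le u$, $\E Y\ge-u$ and
$0<\epsilon\le u$, then $\Prob(Y\ge\E Y-\epsilon)\ge\epsilon/(3u)$.
\end{enumerate}

\section{A Spectral Lower Bound Under Rounding Noise}
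\label{sec:spectral}

Put $a=(d-1)/2$, $A=\{1,\dots,a\}$ and $B=\{a+1,\dots,d\}$, and write
$s_i^j=\sum_{l\le j}w_lx_{il}$. For uniform $w$, the weight $w_j$ affects
$H_i(w)$ exactly when the other $d-1$ terms sum to zero. Hence
\begin{equation}
\label{eq:pivot}
 \E[H_i(w)\mid w_{\le j}]-\E[H_i(w)\mid w_{<j}]
 =w_jx_{ij}\,\pi_{d-j}(s_i^{j-1}).
\end{equation}
We call $\varphi_i^j=\sqrt d\,\pi_{d-j}(s_i^{j-1})$ the
\emph{sensitivity} of example $i$ at step $j$, and abbreviate
$\varphi=\varphi^{a+1}$, a function of $w_A$. By (F1), for
$a<j\le a+d/4$,
\begin{equation}
\label{eq:lip}
 0\le\varphi_i^j\le2,\qquad
 |\varphi_i^j-\varphi_i|\le
 C\Bigl(\frac{|s_i^{j-1}-s_i^a|}{\sqrt d}+\frac{j-a}{d}\Bigr).
\end{equation}
We first show that random signs on $A$ make the second-moment matrix of
$\varphi$ uniformly positive definite. Define
\[
 \chi_{l,i}(w_A)=\binom al^{-1/2}\sum_{T\subseteq A,\,|T|=l}\ \prod_{j\in T}w_jx_{ij},
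 \qquad \Gamma_l=\bigl(\E_{w_A}\chi_{l,i}\chi_{l,i'}\bigr)_{i,i'\le n}.
\]
Each $\Gamma_l$ is positive semidefinite with unit diagonal.

\begin{lemma}[Spectral lower bound]
\label{lem:kernel}
With probability at least $1-C/d^2$ over the inputs, all off-diagonal
entries of $\Gamma_L$ have absolute value at most $n^{-3}$. On this event
$\E_{w_A}\varphi\varphi^\top\succeq8\kappa I$ for a constant
$\kappa=\kappa(k)>0$. Moreover,
$\E_{w_A}\varphi_{i'}\chi_{L,i}=\alpha_L\Gamma_L(i,i')$ for a number
$\alpha_L$ with $|\alpha_L|\ge c$.
\end{lemma}

\begin{proof}
For $i\ne i'$, the entry $\Gamma_L(i,i')$ is the average of $\binom aL$
distinct characters of the uniform vector $(x_{ij}x_{i'j})_{j\in A}$.
Its second moment is $1/\binom aL$. Chebyshev's inequality and a union
bound give failure probability at most $n^8/\binom aL\le C/d^2$.

Since $\varphi_i$ is a symmetric function of $(w_jx_{ij})_{j\in A}$, we
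have $\varphi_i=\sum_l\alpha_l\chi_{l,i}$ with coefficients independent
of $i$. Different degrees are orthogonal, which gives the stated
identity. For a uniform balanced sign vector of length $2a$, the product
of $L$ given coordinates has mean $(-1)^{L/2}\binom a{L/2}/\binom{2a}L$,
as one sees from the coefficient of $z^L$ in $(1-z^2)^a$. Thus
\[
 |\alpha_L|=\binom aL^{1/2}\sqrt d\,\pi_{2a}(0)
 \frac{\binom a{L/2}}{\binom{2a}L}
 \ \longrightarrow\ \sqrt{\frac2\pi}\,\frac{\sqrt{L!}}{2^L(L/2)!}>0
 \qquad(d\to\infty).
\]
Finally, $\norm{\Gamma_L-I}_{\rm op}\le n^{-2}$ on the event above, so
Weyl's inequality gives
\[
 \E\varphi\varphi^\top=\sum_l\alpha_l^2\Gamma_l
 \succeq\alpha_L^2\Gamma_L\succeq\tfrac12\alpha_L^2I. \qedhere
\]
\end{proof}

\begin{remark}[Related arguments]
Alekberli and Karimov \cite{ak} apply Weyl's inequality to a positive
semidefinite quantization-noise term to study the largest Fisher
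eigenvalue. Here the decomposition into such terms is exact and bounds
the smallest eigenvalue. Keeping only high-degree terms is the argument
used for the neural tangent kernel in \cite{belm}.
\end{remark}

The next lemma turns spectral information into an exponentially strong
bound for a fresh column of data. It does not require the largest
eigenvalues to be small.

\begin{lemma}[Averaged small-ball bound]
\label{lem:smallball}
Let $(\phi,\zeta)$ be a finitely supported random element of
$\R^m\times\R$ with $\norm\phi^2\le4m$. Suppose that
\begin{equation}
\label{eq:spread}
 \E\dist(\phi,V)^2\ge\kappa m
 \quad\text{for every subspace $V$ with }\dim V\le m/2 .
\end{equation}
Let $D$ be diagonal with $|D_{ii}|\ge1$. Then all but a fraction
$Ce^{-cm}$ of the vectors $\xi\in\{\pm1\}^m$ satisfy
$\E_{\phi,\zeta}|\ip\phi{D\xi}+\zeta|\ge\eta\sqrt m$, where $\eta>0$
depends only on $\kappa$.
\end{lemma}

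\begin{proof}
We may assume $m\ge8$. Let $M=4\lfloor m/8\rfloor$. For every $V$ as in
\eqref{eq:spread}, the event $\dist(\phi,V)^2\ge\kappa m/2$ has
probability at least $\kappa/8$. Draw $(\phi_l,\zeta_l)$ for
$l=1,\dots,M$ in turn, each conditioned on this event with
$V=\operatorname{span}(\phi_1,\dots,\phi_{l-1})$. Put
$z_l=\ip{\phi_l}{D\xi}+\zeta_l$. For each $\xi$,
\begin{equation}
\label{eq:dominate}
 \E\norm z_1\le(8M/\kappa)\,\E|\ip\phi{D\xi}+\zeta| .
\end{equation}

Fix the draws, and let $W$ have rows $\phi_l$ and singular values
$\sigma_1\ge\dots\ge\sigma_M$. Then $\prod_l\sigma_l^2\ge(\kappa m/2)^M$
and $\sum_l\sigma_l^2\le4mM$. The AM--GM inequality gives
$\prod_{l\le M/2}\sigma_l^2\le(8m)^{M/2}$, and therefore
$\sigma_{M/2}\ge\sigma:=\kappa\sqrt{m/32}$. The same bound holds for
$WD$, because $D^2\succeq I$.

Let $I\subseteq[M]$ omit at most $\beta M$ indices, where $\beta\le1/4$.
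By interlacing, the submatrix of $WD$ with rows in $I$ has at least
$M/4$ singular values of size at least $\sigma$. Let the rows of $U$ be
its top $M/4$ right singular vectors. Then
$\norm{z_I}\ge\sigma\norm{U\xi-z'}$ for a vector $z'$ independent of
$\xi$. By (F2), for an absolute $c_1>0$,
\[
 \Prob_\xi\bigl(\norm{z_I}<\sigma\sqrt M/4\bigr)\le2e^{-c_1M}.
\]
Choose an absolute $\beta>0$ for which there are at most $e^{c_1M/2}$
such sets $I$. With probability at least $1-2e^{-c_1M/2}$, none of these
events occurs. More than $\beta M$ coordinates then satisfy
$|z_l|\ge\sigma/4$, so $\norm z_1\ge\beta M\sigma/4$.

By Fubini's theorem and Markov's inequality, for all but a fraction
$4e^{-c_1M/2}$ of the $\xi$, this last bound holds with probability at
least $1/2$ over the draws. For these $\xi$, \eqref{eq:dominate} gives
$\E|\ip\phi{D\xi}+\zeta|\ge\kappa\beta\sigma/64$.
\end{proof}

\section{Sequential Rounding for Spread-Out Residuals}
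\label{sec:greedy}

We now build one unit by the method of conditional expectations, started
from random signs on $A$. The objective includes a penalty that is used
only in the narrow regime.

\begin{definition}[Sequential rounding]
\label{def:greedy}
A triple $(r,P,\lambda)$ is \emph{admissible} if $r\in\mathbb Z^n$,
$\norm r_\infty\le n^2$, the set $P\subseteq[n]$ is disjoint from the
support of $r$, and $nt\lambda\in\{0,1,\dots,n^3\}$. Put
\begin{align*}
 G(w)&=\ip r{H(w)}-\lambda\sum_{i\in P}\bigl(\ip w{x_i}^2-d\bigr),\\
 D_j&=\frac1{\sqrt d}\sum_ir_ix_{ij}\varphi_i^j
 -2\lambda\sum_{i\in P}x_{ij}s_i^{j-1}.
\end{align*}
Sequential rounding chooses $w_1,\dots,w_d$ in order. For
$a<j\le a+d/4$ it sets $w_j=1$ if $D_j\ge0$ and $w_j=-1$ otherwise. All
other weights are independent uniform signs.
\end{definition}

\begin{proposition}[Uniform gain]
\label{prop:spread}
With probability at least $1-C/d^2$ over the inputs, sequential rounding
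satisfies $\E G(w)\ge c\,\cG(r)$ for every admissible triple.
\end{proposition}

\begin{proof}
The function $G$ has mean zero on the cube. By \eqref{eq:pivot}, fixing
$w_j$ changes its average over the unfixed weights by $w_jD_j$. Hence
\begin{equation}
\label{eq:gain}
 \E G(w)=\sum_{a<j\le a+d/4}\E_{w_A}|D_j| .
\end{equation}
Let $\delta$ be small in terms of $\kappa$, and $\delta'$ small in terms
of $\delta$. For $t\le m\le n$ put
\[
 \ell=\ell(m)=\Bigl\lfloor\delta'\min\Bigl\{\sqrt{md},\frac d{\log(en/m)}\Bigr\}\Bigr\rfloor
 =\bigl\lfloor\delta'g(m)\sqrt{d/m}\bigr\rfloor .
\]
Then $d^{9/10}\le\ell\le d/4$.

\emph{Step 1: the spectral bound survives $\ell$ steps.} Fix $l\le\ell$
and $v\in\{\pm1\}^l$. Call example $i$ \emph{displaced} if
$|\sum_{j\le l}v_jx_{i,a+j}|>\delta\sqrt d$. These events are
independent, each with probability at most $q=2e^{-\delta^2d/(2\ell)}$.
Since $d/\ell\ge\log(en/m)/\delta'$, we have
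$enq/(\delta^2m)\le e^{-\delta^2d/(4\ell)}$. Since
$md\ge(\ell/\delta')^2$, the probability that at least $\delta^2m$
examples are displaced is at most
\[
 \Bigl(\frac{enq}{\delta^2m}\Bigr)^{\delta^2m}
 \le e^{-\delta^4md/(4\ell)}\le e^{-2\ell}.
\]
A union bound shows that this happens for no $m,l,v$, except with
probability $2n\exp(-d^{9/10})$.

Suppose that this conclusion and the event of Lemma~\ref{lem:kernel}
both hold. By \eqref{eq:lip}, for every set $S$ of size $m$, every
$a<j\le a+\ell$ and every choice of weights,
\[
 \norm{\varphi_S^j-\varphi_S}^2\le C\delta^2m\le\kappa m .
\]
Lemma~\ref{lem:kernel} gives $\E\dist(\varphi_S,V)^2\ge4\kappa m$
whenever $\dim V\le m/2$. As
\[
 \dist(\varphi_S^j,V)^2\ge\tfrac12\dist(\varphi_S,V)^2-\norm{\varphi_S^j-\varphi_S}^2,
\]
the vector $\varphi_S^j$, viewed as a function of $w_A$, satisfies
\eqref{eq:spread}.

\emph{Step 2: most columns give a gain.} We return to the unconditioned
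law of the inputs. Fix an admissible triple and an $m\in[t,n]$ with
$r_m^*>0$, and let $S$ index $m$ largest entries of $|r|$. Call a column
$j\in(a,a+\ell]$ of the input matrix \emph{deficient} if $\varphi_S^j$
satisfies \eqref{eq:spread} but
\[
 \E_{w_A}|D_j|<\eta\,r_m^*\sqrt{m/d}.
\]
The maps $w_A\mapsto s^{j-1}$ and $w_A\mapsto\varphi^j$ depend only on
the columns before $j$. Condition on those columns and on
$(x_{ij})_{i\notin S}$. Since $S\cap P=\emptyset$,
\[
 \sqrt d\,D_j/r_m^*=\ip{\varphi_S^j}{D\xi}+\zeta,
 \qquad D=\operatorname{diag}(r_S)/r_m^*,\quad\xi=(x_{ij})_{i\in S},
\]
where $\zeta$ is a function of $w_A$ alone. By
Lemma~\ref{lem:smallball}, column $j$ is deficient with conditional
probability at most $Ce^{-cm}$. So at least $\ell/2$ columns are
deficient with probability at most
\[
 2^\ell(Ce^{-cm})^{\ell/2}\le\exp(-cnd^{4/5}).
\]
There are only $\exp(Cn\log d)$ choices of the triple and of $m$, so a
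union bound covers all of them. Together with Step~1 and
\eqref{eq:gain}, this gives
\[
 \E G(w)\ge\tfrac12\ell\,\eta\,r_m^*\sqrt{m/d}\ge c\,g(m)r_m^* .
\]
If $r_m^*=0$, the same bound follows directly from \eqref{eq:gain}.
\end{proof}

\section{Controlling the Largest Residuals}
\label{sec:head}

Proposition~\ref{prop:spread} accounts for the second term of
Lemma~\ref{lem:split}. For the first term we use one construction in
each regime.

In the wide regime we can afford to lose a polylogarithmic factor. The
following construction is related to the harmonic unit of \cite{belm},
which also uses a high-degree polynomial to separate the examples.
Isolating a linear term by Bernstein's inequality is a classical device
from the study of Rademacher projections \cite{pisier}.

\begin{lemma}[Wide regime]
\label{lem:wide}
In the wide regime, the following holds with probability at least
$1-C/d^2$ over the inputs. Given any $r\ne0$, with $S$ indexing $t$
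largest entries of $|r|$, a polynomial-time sampler returns with
probability at least $n^{-C}$ a unit $w$ such that
$\ip r{H(w)}\ge cR^{-1/2}\omega\norm{r_S}_1$.
\end{lemma}

\begin{proof}
Assume the event of Lemma~\ref{lem:kernel}, and that
$|\ip{x_{i,B}}{x_{i',B}}|\le3\sqrt{d\log n}$ for all $i\ne i'$. By
Hoeffding's inequality the latter fails with probability at most
$C/d^2$. Normalize $\norm r_\infty=1$. Draw $w_A$ uniformly and set
\[
 V=\sum_{i\in S}\sgn(r_i)\,\chi_{L,i}(w_A)\,x_{i,B}\in\R^B,
 \qquad Y=\frac1{\sqrt d}\sum_{i\le n}r_i\varphi_i\ip V{x_{i,B}} .
\]
Since $\Gamma_L\preceq2I$ and $t\ge d$, we have $\E V_j^2\le2t$ and
$\E\ip V{x_{i,B}}^2\le20td\log n$. It follows that $\E Y^2\le n^4$.
Separating the diagonal of $\Gamma_L$ in Lemma~\ref{lem:kernel} gives
\[
 |\E Y|\ge\frac{|\alpha_L|}{\sqrt d}\Bigl(|B|\,\norm{r_S}_1-\frac dn\Bigr)
 \ge c\sqrt d\,\norm{r_S}_1\ge2 .
\]
By the Paley--Zygmund inequality, $|Y|\ge c\sqrt d\,\norm{r_S}_1$ with
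probability at least $n^{-4}$. Put $v=V/(\sqrt t\log^Ld)$. By (F3) with
$p=6\log n$, except with probability $2n^{-5}$,
\begin{equation}
\label{eq:v}
 \norm v_\infty\le\tfrac14,\qquad\max_i|\ip v{x_{i,B}}|\le\tfrac14\sqrt d .
\end{equation}
Fix a $w_A$ with both properties.

For $\tau\in[-1,1]$, draw the weights in $B$ as independent signs with
means $\tau v_j$, and let $f(\tau)$ be the expectation of $\ip r{H(w)}$.
This is a polynomial in $\tau$, and $f'(0)=Y/(\sqrt t\log^Ld)$. We bound
it for complex $|\tau|\le2$.

By the discrete Fourier transform and Parseval's identity, on the
integers $|z|\le d$ we can write
$\sgn(s_i^a+z)=\sum_\xi c_\xi e^{\mathrm i\xi z}$ with real frequencies
and $\sum_\xi|c_\xi|\le\sqrt{2d+1}$. With $u_j=v_jx_{ij}$, the
expectation of $\exp(\mathrm i\xi\ip{w_B}{x_{i,B}})$ is
$\prod_{j\in B}(\cos\xi+\mathrm i\tau u_j\sin\xi)$. Since
$|\tau u_j|\le1/2$, each factor has squared modulus at most
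$1-\frac34\sin^2\xi-2(\operatorname{Im}\tau)u_j\cos\xi\sin\xi$. By
\eqref{eq:v}, the squared modulus of the product is at most
\[
 \exp\bigl(-\tfrac38d\sin^2\xi+\sqrt d\,|\sin\xi|\bigr)\le e^{2/3}.
\]
Therefore $|f(\tau)|\le2n\sqrt{2d+1}\le n^2$ for $|\tau|\le2$.

By Cauchy's estimates, on $[-1,1]$ we have $|f'|\le n^2$, and $f$ is
within $n^{-2}$ of its Taylor polynomial of degree
$q=\lceil4\log_2n\rceil$. By (F4), some multiple $\tau\in[-1,1]$ of
$n^{-4}$ satisfies
\[
 |f(\tau)|\ge\frac{|f'(0)|}q-\frac2{n^2}
 \ge\frac{c\sqrt{d/t}}{\log^{L+1}d}\,\norm{r_S}_1
 \ge cR^{-1/2}\omega\norm{r_S}_1 .
\]
The sampler picks $\tau$ uniformly from this grid, draws $w_B$, and
returns $w$ or $-w$ at random. If \eqref{eq:v} fails, it returns any
unit. Now apply (F6) with $u=n$ and $\epsilon=n^{-2}$.
\end{proof}

In the narrow regime we instead fit the largest residuals exactly, by
resetting a small block of weights.

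\begin{lemma}[Narrow regime]
\label{lem:narrow}
In the narrow regime, let $X_0$ consist of the last
$p=\lfloor d/R^3\rfloor$ columns of the $n\times d$ input matrix. The
following holds with probability at least $1-1/d^2$. Given any
$z\in\R^n$ with at most $t$ nonzero entries and $\norm z\le3\sqrt{nt}$,
one can find in randomized polynomial time $v\in\{\pm1\}^p$ with
$\norm{X_0v-z}_\infty\le\sqrt d/R$.
\end{lemma}

\begin{proof}
Let $s=\lfloor d/R^4\rfloor\ge t$. For a fixed unit vector $\beta$, the
quantity $\norm{X_0^\top\beta}_1$ is a sum of $p$ independent
sub-Gaussian variables. Their means lie in $[1/\sqrt2,1]$ by Khintchine's
inequality, so the sum lies in $[0.6p,1.1p]$ except with probability
$2e^{-cp}$. Take a $1/20$-net of the unit sphere on each support of size
$2s$. These nets have at most $e^{Cs\log R}\le e^{cp/2}$ points in total.
So, with the stated probability, all $2s$-sparse $\beta$ satisfy
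\[
 \tfrac12p\norm\beta\le\norm{X_0^\top\beta}_1\le2p\norm\beta .
\]

Let $S$ be the support of $z$, and let $\beta\in\R^n$ be arbitrary. As is
usual in compressed sensing \cite{crt}, split the complement of $S$ into
blocks $T_1,T_2,\dots$ of size $s$, in decreasing order of $|\beta_i|$.
Then $\sum_{l\ge2}\norm{\beta_{T_l}}\le\norm\beta_1/\sqrt s$, and so
\[
 \norm{X_0^\top\beta}_1\ge\tfrac12p\norm{\beta_{S\cup T_1}}-2p\norm\beta_1/\sqrt s .
\]
Since $\norm z\le3dR^{-7/2}$ and $R\ge R_0$,
\[
 \ip z\beta\le\norm z\Bigl(\frac2p\norm{X_0^\top\beta}_1+\frac4{\sqrt s}\norm\beta_1\Bigr)
 \le\norm{X_0^\top\beta}_1+\frac{\sqrt d}{2R}\norm\beta_1 .
\]
The right side is the support function of
$X_0[-1,1]^p+\frac{\sqrt d}{2R}[-1,1]^n$, so $z$ belongs to this set.
Linear programming finds $v_0\in[-1,1]^p$ with
$\norm{X_0v_0-z}_\infty\le\sqrt d/(2R)$. Rounding $v_0$ by (F5) adds an
error of at most $C\sqrt{d\log R}/R^{3/2}\le\sqrt d/(2R)$.
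\end{proof}

\begin{theorem}[A correlated unit for every residual]
\label{thm:unit}
There is $c_0=c_0(k)\in(0,1]$ such that, with $\gamma=c_0\sqrt{d/n}$, the
following holds with probability at least $1-C/d^2$ over the inputs. For
every $r\ne0$ and $\epsilon\in(0,1)$, an algorithm running in time
$\operatorname{poly}(d,\log(1/\epsilon))$ finds, with probability at
least $1-\epsilon$, a vector $w\in\{\pm1\}^d$ with
\[
 \ip r{H(w)}\ge\gamma\norm r_* .
\]
In the narrow regime, $w$ also satisfies $r_iH_i(w)=|r_i|$ on a set $S$
indexing $t$ largest entries of $|r|$.
\end{theorem}

\begin{proof}
Fix $S$. Scale $r$ so that $\norm r_\infty=n^2$, and round its entries
away from zero to integers. This preserves signs and weak order. It
changes $\norm r_*$ and each $\ip r{H(w)}$ by at most $n$, which is
negligible because $R^{-1/2}\norm r_*\ge n^{3/2}$. It suffices to
succeed with probability $n^{-C}$, since we can repeat and keep the best
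output that meets the sign condition.

\emph{Wide regime.} Apply Proposition~\ref{prop:spread} to
$(r,\emptyset,0)$. By (F6), it yields correlation at least $c\,\cG(r)-1$
with probability $n^{-C}$. Take the better of this unit and the one from
Lemma~\ref{lem:wide}, and use Lemma~\ref{lem:split}.

\emph{Narrow regime.} Let $r'$ be $r$ with its entries on $S$ set to
zero, and let $\lambda=\norm r_1/(nt)$. Run sequential rounding on
$(r',S,\lambda)$. Put $\bar s_i=s_i^{d-p}$ and
\[
 \bar G=\sum_ir_i'\sgn\bar s_i
 -2\sum_i|r_i'|\,\mathbf 1\{|\bar s_i|\le\sqrt d/R\}
 -\lambda\sum_{i\in S}\bar s_i^{\,2}.
\]
Each $\bar s_i$ contains at least $d/8$ uniform signs drawn after the
greedy steps, so it takes any given value with probability at most
$C/\sqrt d$. It is also independent of the last $p$ weights. Hence the
events $|\bar s_i|\le\sqrt d/R$ and $\sgn\bar s_i\ne H_i(w)$ each have
probability at most $C/R$. In addition,
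$\E\bar s_i^{\,2}\le\E\ip w{x_i}^2$ and $\lambda td=\norm r_1/R$. Thus
$\E\bar G\ge\E G(w)-C\norm r_1/R$. Since $\bar G\le\norm r_1$,
Proposition~\ref{prop:spread} and (F6) show that, with probability at
least $1/(3R)$,
\[
 \bar G\ge c\,\cG(r')-C\norm r_1/R\ge-\norm r_1 .
\]
On this event $\sum_{i\in S}\bar s_i^{\,2}\le2\norm r_1/\lambda=2nt$.

Set $z_i=\sgn(r_i)\sqrt d-\bar s_i$ on $S$ and $z_i=0$ elsewhere, so that
$\norm z\le3\sqrt{nt}$. Replace the last $p$ weights by the vector from
Lemma~\ref{lem:narrow}, and call the result $w'$. Then
$r_iH_i(w')=|r_i|$ on $S$. Off $S$, we have $H_i(w')=\sgn\bar s_i$
whenever $|\bar s_i|>\sqrt d/R$. Therefore
\[
 \ip r{H(w')}\ge\norm{r_S}_1+\bar G
 \ge\norm{r_S}_1+c\,\cG(r')-C\norm r_*/R .
\]
Lemma~\ref{lem:split}, applied to $r'$, gives
$\norm r_*\le2\omega\norm{r_S}_1+C\sqrt R\,\cG(r')$. As
$\omega\le\sqrt R$, the correlation is at least
$(cR^{-1/2}-C/R)\norm r_*$. This suffices for $R\ge R_0$.
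\end{proof}

\section{Memorization with a Constant Number of Weights per Label}
\label{sec:main}

We now prove the principal result by adding units one at a time, as in
boosting and in \cite{belm}. The usual exponential potential would cost
a factor of $\log n$ in the width. We use a barrier potential, of the
kind that Bansal and Spencer \cite{bs} use for online vector balancing.

\begin{theorem}[Following a prescribed drift]
\label{thm:track}
Let $\theta=40000/\gamma=O_k(\sqrt{n/d})$, and suppose the inputs satisfy
the conclusion of Theorem~\ref{thm:unit}. For every
$\mu\in\frac\gamma2\cN$ and every $N\ge1$, an algorithm running in time
$\operatorname{poly}(d,N)$ finds, with probability at least $1-2^{-d}$,
vectors $w_1,\dots,w_N\in\{\pm1\}^d$ such that
\[
 \Bigl\lVert\sum_{m=1}^NH(w_m)-N\mu\Bigr\rVert_\infty<\theta .
\]
\end{theorem}

\begin{proof}
For $|u|<1$ let $b(u)=1/(1-u^2)$ and $\psi(u)=e^{b(u)}$. Then
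\[
 \psi'=2ub^2\psi,\qquad
 \psi''=(4u^2b^4+8u^2b^3+2b^2)\psi\le14b^4\psi .
\]
After $m$ units, put $u=\theta^{-1}(\sum_{l\le m}H(w_l)-m\mu)$,
$b_i=b(u_i)$ and $\Psi=\sum_i\psi(u_i)$. The next unit $w$ is given by
Theorem~\ref{thm:unit} with $r_i=-\psi'(u_i)$ and $\epsilon=2^{-d}/N$. If
$r=0$, any unit is used. Suppose that all calls succeed.

Let $b_*=\log(16n)$ in the wide regime and $b_*=\log(16n/t)+1$ in the
narrow regime. In both, $b_*^2\le\omega\le\sqrt R\le\theta/20$. We show
by induction that
\begin{equation}
\label{eq:invariant}
 \norm u_\infty<1,\qquad\Psi\le16n,\qquad\max_ib_i\le b_* .
\end{equation}
This holds initially, when $u=0$.

\emph{One step is small.} Since $|\mu_i|\le\gamma\omega/2\le1/2$, each
$u_i$ moves by at most $2/\theta$. Along this move, $1-u_i^2$ changes by
at most $5/\theta\le1/(4b_i^2)$. It therefore stays positive, and $b$
stays at most $b_i+1/3$. Along the move we thus have
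$\psi\le2\psi(u_i)$ and $\psi''\le64b_i^4\psi(u_i)$.

\emph{The potential stays bounded.} If $\Psi\le8n$, the new value
$\Psi^+$ is at most $16n$. Suppose $\Psi>8n$. Taylor's theorem and
$\ip r\mu\le\frac\gamma2\norm r_*$ give
\begin{equation}
\label{eq:taylor}
 \Psi^+-\Psi\le-\frac\gamma{2\theta}\norm r_*
 +\frac{128}{\theta^2}\sum_ib_i^4\psi(u_i).
\end{equation}
If $|u_i|<1/2$, then $\psi(u_i)\le4$ and $b_i^4\psi(u_i)\le13$. If
$|u_i|\ge1/2$, then $\psi(u_i)\le b_i^4\psi(u_i)\le b_i^2|r_i|$. Since
$\Psi>8n$, it follows that $\sum_ib_i^2|r_i|\ge4n$, and so
\[
 \sum_ib_i^4\psi(u_i)\le13n+\sum_ib_i^2|r_i|\le5\sum_ib_i^2|r_i| .
\]
Now $\sum_ib_i^8\le8!\,\Psi\le30^4n$ and $b_i^2\le\omega$. Hence the
vector $(\sgn(r_i)b_i^2/30)_i$ lies in $\cN$, and
$\sum_ib_i^2|r_i|\le30\norm r_*$. The right side of \eqref{eq:taylor} is
therefore at most
$\theta^{-1}\norm r_*(-\gamma/2+19200/\theta)\le0$.

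\emph{The bound on $b_i$.} In the wide regime it follows from
$\Psi^+\le16n$. In the narrow regime, fewer than $t$ indices have
$b_i>\log(16n/t)$. They carry the largest values of $|r_i|$, so
$H_i(w)=-\sgn u_i$ for each of them, and $b_i$ decreases. Every other
$b_i$ increases by at most $1/3$. This proves \eqref{eq:invariant}, whose
first part is the claim.
\end{proof}

\begin{remark}[Arithmetic precision]
For rational $\mu$, the signs and the order of the $|r_i|$ are known
exactly from the rational vector $\theta u$. Their values are needed only
to accuracy $\norm r_\infty/n^2$, and the biased signs in
Lemma~\ref{lem:wide} need only be sampled to total variation error
$2^{-d}$. Polynomially many bits therefore suffice.
\end{remark}

\begin{corollary}[Efficient memorization]
\label{cor:memorize}
For every integer $k\ge2$ there are $c,C>0$ such that the following
holds for all large odd $d$ and all $n\le d^k$, with probability at least
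$1-1/d$ over uniform inputs. For every $y\in\{\pm1\}^n$ and every odd
$N\ge C\lceil n/d\rceil$, an algorithm running in time
$\operatorname{poly}(d,N)$ finds, with probability at least $1-2^{-d}$, a
binary committee of width $N$ with
\[
 y_i\cdot\frac1N\sum_{m=1}^N\sgn\ip{w_m}{x_i}\ \ge\ c\min\{1,\sqrt{d/n}\}
 \qquad\text{for all }i\le n .
\]
\end{corollary}

\begin{proof}
If $n\ge R_0d$, apply Theorem~\ref{thm:track} with $\mu=\gamma y/2$. The
left side is at least $\gamma/2-\theta/N$, which is at least $\gamma/4$
once $N\ge4\theta/\gamma=O_k(n/d)$.

If $n<R_0d$, pad the data to $R_0d$ points with uniform inputs and
arbitrary labels. By Markov's inequality, except with probability
$C/d^2$ over the original inputs, the padded inputs satisfy
Theorem~\ref{thm:unit} with probability at least $1/2$. Try $3d$
independent paddings and keep the committee with the best margin.
\end{proof}

\begin{remark}[Optimality]
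\label{rem:optimal}
Fix any inputs and draw the labels uniformly. There are at most $2^{Nd}$
committees of width $N$, so one of them fits the labels with probability
at most $2^{Nd-n}$. Also, Hoeffding's inequality and a union bound give
$\max_w\ip y{H(w)}\le2\sqrt{nd}$ with probability at least $1-e^{-d}$. On
that event no committee of any width has normalized margin above
$2\sqrt{d/n}$. Both bounds in Corollary~\ref{cor:memorize} are thus
optimal up to constants.
\end{remark}

\section{Tempered Overfitting at Depth Two}
\label{sec:tempered}

Theorem~\ref{thm:track} allows a faster drift on a small set of
examples. A small fraction of noisy labels can therefore be stored in
few bits, and a counting argument in the style of \cite{ms,harel}
applies.

\begin{corollary}[Minimum-width interpolation]
\label{cor:tempered}
Fix $k$, an odd integer $K$, and $\varepsilon\in(0,1/4]$. Label uniform
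inputs by a committee $f_*$ of width $K$, and flip each label
independently with probability $\varepsilon$. Let $d\to\infty$ with
$n/d\to\infty$ and $n\le d^k$. With probability $1-o(1)$, every
minimum-width committee $f$ that interpolates the sample satisfies
\[
 \exp(-CK\varepsilon^{-3/4})\ \le\ \Prob_x\bigl(f(x)\ne f_*(x)\bigr)\ \le\ CK\varepsilon^{1/4}.
\]
\end{corollary}

\begin{proof}
With probability $1-o(1)$, the set $I$ of flipped labels satisfies
$\varepsilon n/2\le|I|\le2\varepsilon n$. Put
$\mu_i=\frac\gamma2(2\varepsilon)^{-1/4}y_i$ on $I$ and $\mu_i=0$
elsewhere. Since $\omega\to\infty$, we have $\mu\in\frac\gamma2\cN$ for
large $d$.

Take $T=\lceil\theta\rceil$ copies of each unit of $f_*$. Their total
vote, multiplied by $y_i$, is at least $T$ off $I$ and at least $-KT$ on
$I$. Add $N$ units from Theorem~\ref{thm:track}, where $N$ is the least
integer such that $N\frac\gamma2(2\varepsilon)^{-1/4}\ge(K+1)T$ and
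$N+KT$ is odd. The resulting committee interpolates. Since
$T=O(\sqrt{n/d})$, its width is at most $CK\varepsilon^{1/4}n/d$.

There are at most $e^{\beta n}$ committees within this width bound, with
$\beta=CK\varepsilon^{1/4}$. Given $I$, a fixed committee that disagrees
with $f_*$ on a fraction $q$ of the cube interpolates with probability
$q^{|I|}(1-q)^{n-|I|}$. By a union bound, with probability $1-o(1)$
every interpolating committee in this class has
$q^{|I|}(1-q)^{n-|I|}\ge e^{-2\beta n}$. Using $|I|\ge\varepsilon n/2$
and $n-|I|\ge n/2$, we obtain $e^{-4\beta/\varepsilon}\le q\le4\beta$.
\end{proof}

\section{Limitations}
\label{sec:limitations}

The results have four main limitations.

First, the number of labels stored per weight is a small constant that
depends on $k$. We do not locate the algorithmic threshold, and we do not
treat superpolynomial sample sizes.

Second, the labels are arbitrary but the inputs are uniform on the cube.
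Proposition~\ref{prop:spread} relies on the independence of their
coordinates.

Third, the running time is a polynomial of high degree, and the analysis
gives no guarantee for gradient-based training.

Fourth, the upper bound in Corollary~\ref{cor:tempered} is informative
only for small noise, and we do not expect its exponent to be sharp. At
depth $16$ and in a slightly different binary architecture, \cite{harel}
obtains the exact limiting error for far more general input
distributions.

\section{Conclusion}

We have shown that a two-layer network with one-bit weights can be
trained in polynomial time to fit any labelling of polynomially many
random Boolean inputs, with width and margin within constant factors of
the best possible. Rounding noise bounds the spectrum of a unit's
sensitivities from below. This makes sequential rounding effective for
all residuals at once, and a barrier potential combines the resulting
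units without a logarithmic loss. The largest number of labels per weight
that an efficient algorithm can store, and the extension to structured
inputs, remain open.

\end{document}
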